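# Online Interference Mitigation with Order-Optimal Regret in Dynamic IoT Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless device that shares S channels with an unpredictable population of transmitters must weigh its throughput against the interference it creates. Exponential learning solves this problem with regret O(√T) over T frames, the usual rate in online convex optimization. We show that this rate is not optimal. For any convex, non-decreasing, Lipschitz interference penalty and bounded own channel gains, we give a policy that uses only exact gradient feedback and has regret O((SΛ²T)^{1/3} + S log(2T) + Λ), where Λ is the normalized slope of the penalty. The policy has no tuning parameters and needs no bound on the noise, the interference or the signal-to-noise ratio. If the normalized received power is at most ν, and the device either knows ν or observes its own signal-to-interference-plus-noise ratios, the first term improves to Sν² log(1 + (Λ²T/S²)^{1/3}/ν²). For the piecewise linear penalty, we prove that these bounds are optimal up to a universal constant whenever S ≥ 2, T ≥ Λ/S, and ν (possibly infinite) exceeds twice the larger of Λ and the normalized interference thresholds.**

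***Index Terms*—Time-varying networks, interference mitigation, online optimization, minimax regret, mirror descent**

## I. Introduction

In a dense Internet of things (IoT) deployment, the quality of a channel depends on devices that move, wake up and fall silent without notice. A transmitter has no statistical model to optimize against. It must choose its powers from past observations, and it is judged by its *regret*: the utility it loses relative to the best fixed power profile in hindsight.

Marcastel, Belmega, Mertikopoulos and Fijalkow [1] formulated interference mitigation in these terms, taking as utility the Shannon rate minus a convex penalty on the power received at the access point. Their main theorem bounds the regret of exponential learning by $O(\sqrt T)$ when the horizon $T$ is known. This order cannot be improved for general concave utilities. Our aim is to find the correct order for the utilities that actually arise in their model.

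These utilities have a one-sided structure. Only the rate gives a device a reason to raise its power, and the curvature of the rate equals the square of its slope. The penalty may have no curvature, but it only pushes the power down, and a power cannot fall by more than its initial value plus the amount it has risen. The cost of reacting to the penalty can therefore be charged to the curvature of the rate, even when the two occur in different frames.

Our first result turns this observation into a policy with regret $O(T^{1/3})$, assuming exact gradients, a Lipschitz penalty and bounded own gains. The average regret thus vanishes as $T^{-2/3}$ instead of $T^{-1/2}$. The bound holds at all horizons simultaneously and does not depend on the noise level. When the total received power is bounded, the guarantee passes continuously from $T^{1/3}$ to $\log T$, provided that the device knows this bound or measures its signal-to-interference-plus-noise ratio (SINR). Our second result is a matching lower bound for the piecewise linear penalty of [1], for at least two channels and in the parameter range of Theorem 2.

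The closest work is [1]. Related power control policies [2], [3], surveyed in [4], also have $O(\sqrt T)$ guarantees under gradient feedback. Faster rates in general online optimization rely on curvature. Exp-concave problems have logarithmic regret [5]. This covers our model when the received power is bounded, so logarithmic growth in that case is not new, but the resulting bound diverges with the received power. Methods that adapt to unknown or varying curvature [6]–[8], or that tolerate some uncurved rounds [9], have stated guarantees of order $\sqrt T$ in the worst case of the present model. Logarithmic regret without a gradient bound is known for portfolio selection [10]–[12], which has one logarithm per round and no penalty. To our knowledge, neither the $T^{1/3}$ rate for this model nor its transition to $\log T$ has been established before.

## II. System Model and Problem Formulation

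We use the model of [1], in which several devices reach an access point over $S$ orthogonal channels. All statements concern a single device, so we omit its index. In frame $t$, let $g_s(t)\ge0$ be its gain on channel $s$, let $\sigma_s^2(t)>0$ be the noise variance, and let $w_s(t)\ge 0$ be the power received from all other devices. The device chooses $\mathbf p$ with $p_s\ge0$ and $\sum_sp_s\le\bar P$, and obtains

$$U(\mathbf p;t)=\sum_{s=1}^S\left[\log\Big(1+\frac{p_sg_s(t)}{\sigma_s^2(t)+w_s(t)}\Big)-C\big(p_sg_s(t)+w_s(t)-I_s\big)\right].\tag{1}$$

Here $I_s>0$ is an interference threshold, and $C$ is convex, non-decreasing and $\lambda$-Lipschitz for some $\lambda>0$. The main example is

$$C(\xi)=\lambda[\xi]_+,\qquad [\xi]_+=\max\{\xi,0\}.\tag{2}$$

An *environment* is a sequence of gains, noise variances and interference powers. For $\Lambda>0$ and $\nu\in(0,\infty]$, let $\mathcal E(\Lambda,\nu)$ be the class of environments with

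$$\lambda\bar Pg_s(t)\le\Lambda,\qquad \lambda\big(\sigma_s^2(t)+w_s(t)+\bar Pg_s(t)\big)\le\nu\qquad\text{for all }s,t.\tag{3}$$

*Remark II.1.* The explicit bound in [1] assumes a maximal gain $\bar g$ and a minimal noise variance, and does not restrict the interference. That setting is contained in $\mathcal E(\Lambda,\infty)$ with $\Lambda=\lambda\bar P\bar g$.

It is convenient to measure power in units of the uniform allocation. Put

$$\mathbf x=S\mathbf p/\bar P,\qquad \mathcal X=\Big\{\mathbf x\ge0:\sum_sx_s\le S\Big\},\qquad L=\Lambda/S,\tag{4}$$

and regard $U$ from now on as a function of $\mathbf x$. The regret of a policy $\mathbf x(t)$ is

$$\mathrm{Reg}(T)=\max_{\mathbf x^*\in\mathcal X}\sum_{t=1}^T\big[U(\mathbf x^*;t)-U(\mathbf x(t);t)\big].\tag{5}$$

The rate on channel $s$ has the form $\log(1+a_s(t)x_s)$ with $a_s(t)\ge0$. After frame $t$, the device receives the gradient $\mathbf v(t)$ of $U(\cdot\,;t)$ at $\mathbf x(t)$; at a kink of $C$, any supergradient is allowed. Its components are

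$$v_s=r_s^*-c_s^*,\qquad r_s^*=\frac{a_s}{1+a_sx_s},\tag{6}$$

where $c_s^*$ is the slope of the penalty. We always have $r_s^*x_s<1$. Moreover, (3) gives $0\le c_s^*\le L$ and, if $\nu$ is finite, $c_s^*\le\nu r_s^*$.

## III. Curvature-Based Learning

Our policy gives each channel its own inverse step-size, which grows for two reasons. It grows on one channel when the rate reveals curvature there, and it grows on all channels when the penalty has forced a costly reduction in power.

To measure curvature, the policy uses any numbers $r_s$ such that

$$[v_s]_+\le r_s\le r_s^*.\tag{7}$$

Write $c_s=[-v_s]_+$. There are three natural choices:

- **(F1)** With the gradient alone, take $r_s=[v_s]_+$.
- **(F2)** If the device also measures its SINR $a_sx_s$, take $r_s=r_s^*$.
- **(F3)** If the device knows a finite $\nu$ in (3), take $r_s=\max\{[v_s]_+,c_s/\nu\}$.

Under (F2) or (F3), every environment in $\mathcal E(\Lambda,\nu)$ with $\nu<\infty$ yields

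$$c_s(t)\le\nu\, r_s(t)\qquad\text{for all }s,t.\tag{8}$$

The update uses the Bregman divergences of $-\log x$ and $-2\sqrt x$, namely

$$D_0(u,x)=\frac ux-1-\log\frac ux,\qquad D(u,x)=\frac{(\sqrt u-\sqrt x)^2}{\sqrt x}.$$

Starting from $x_s(1)=1$, $B_s(0)=1$ and $\gamma(1)=0$, set

$$\begin{aligned}
q_s&=r_s^2x_s^{3/2},\qquad b_s=B_s(t-1)+q_s/4,\qquad B_s(t)=b_s+\gamma,\\
\mathbf x(t+1)&=\arg\max_{\boldsymbol\xi\in\mathcal X}\sum_s\big[v_s\xi_s-2D_0(\xi_s,x_s)-b_sD(\xi_s,x_s)-\gamma D(\xi_s,1)\big],\\
m_s&=\min\big\{c_s[x_s-x_s(t+1)]_+,\ c_s^2x_s^{3/2}/b_s\big\},\qquad \gamma(t+1)=\frac1S\sum_sm_s,
\end{aligned}\tag{CL}$$

where quantities without a time argument refer to frame $t$.

Define the scores $y_s=2/x_s+b_s/\sqrt{x_s}+\gamma-v_s$. They are positive because $v_s<1/x_s$. The maximizer in (CL) has positive components and is characterized by

$$\frac2{x_s(t+1)}+\frac{B_s(t)}{\sqrt{x_s(t+1)}}=y_s+\mu,\tag{9}$$

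where $\mu\ge0$ is the multiplier of the power budget. Solving this quadratic equation gives Algorithm 1. It stores $O(S)$ numbers and, like water-filling, requires one monotone scalar search per frame, which we assume to be exact.

> **Algorithm 1** Curvature-based learning.
>
> **Initialization:** $x_s\leftarrow1$ and $B_s\leftarrow1$ for all $s$; $\gamma\leftarrow0$.
>
> **Repeat**
>
> 1. Transmit with $\mathbf p=\bar P\mathbf x/S$, receive $\mathbf v$, and form $\mathbf r$ and $\mathbf c$.
> 2. Set $b_s\leftarrow B_s+r_s^2x_s^{3/2}/4$, then $B_s\leftarrow b_s+\gamma$ and $y_s\leftarrow2/x_s+b_s/\sqrt{x_s}+\gamma-v_s$.
> 3. Set $x_s'\leftarrow\Big(\dfrac{B_s+\sqrt{B_s^2+8(y_s+\mu)}}{2(y_s+\mu)}\Big)^2$, with the least $\mu\ge0$ for which $\sum_sx_s'\le S$.
> 4. Set $\gamma\leftarrow S^{-1}\sum_s\min\{c_s[x_s-x_s']_+,\,c_s^2x_s^{3/2}/b_s\}$, then $\mathbf x\leftarrow\mathbf x'$.
>
> **until** the device disconnects.

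Several ingredients of (CL) are borrowed. Step-sizes driven by accumulated curvature appear in [5], [6], and curvature relative to a non-quadratic regularizer is studied in [13]. The square-root (Tsallis) regularizer goes back to [14], and a logarithmic barrier is combined with a curvature term in [10]. The pull towards the initial point is the stabilization technique of [15], and the update of $\gamma$ follows the principle of AdaHedge [16]. What is specific to our analysis is the comparison of the rate with $D$ in Lemma 1, and the charging of the penalty to upward movement in Lemma 4.

To state the results, let

$$z=(L^2T)^{1/3},\qquad \Phi_\nu=\nu^2\log\big(1+z/\nu^2\big),\qquad\Phi_\infty=z.\tag{10}$$

Note that $Sz=(S\Lambda^2T)^{1/3}$ and that $\Phi_\nu$ increases to $\Phi_\infty$ as $\nu\to\infty$. Both theorems are proved in the appendix.

**Theorem 1.** *Let $C$ be convex, non-decreasing and $\lambda$-Lipschitz, and run* (CL) *with exact gradients and any $\mathbf r$ satisfying* (7). *Then, for every environment in $\mathcal E(\Lambda,\infty)$ and every $T\ge1$,*

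$$\mathrm{Reg}(T)\le48\,(S\Lambda^2T)^{1/3}+18\,S\log(2T)+30\,\Lambda.\tag{11}$$

*If* (8) *also holds for some finite $\nu>0$, then*

$$\mathrm{Reg}(T)\le144\,S\,\Phi_\nu+18\,S\log(2T)+58\,\Lambda.\tag{12}$$

*In particular, gradient feedback alone gives $\mathrm{Reg}(T)/T=O(T^{-2/3})$.*

These bounds hold for each realized sequence, so the other devices may react to the policy in any way. Under (F1) and (F2), the device needs no knowledge of $T$, $\Lambda$ or $\nu$. The next theorem shows that neither such knowledge nor richer feedback can improve the order of the bounds.

**Theorem 2.** *Let $C$ be given by* (2), *and assume that $S\ge2$, $T\ge\Lambda/S$ and $2\max\{\Lambda,\lambda I_1,\dots,\lambda I_S\}<\nu\le\infty$. Consider any strictly causal, possibly randomized policy. It may know all parameters and observe the gains, noise variances and interference powers after each frame. Then there is a fixed environment in $\mathcal E(\Lambda,\nu)$ for which*

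$$\mathbb E\,\mathrm{Reg}(T)\ge c_0\,S\big(\Phi_\nu+\log(2T)\big),\tag{13}$$

*where $c_0>0$ is a universal constant. Under these assumptions, the minimax regret over $\mathcal E(\Lambda,\nu)$ is therefore $\Theta\big(S\Phi_\nu+S\log(2T)\big)$, with universal constants.*

## IV. Comparison of the Bounds

With the gradient bound computed in [1], the main theorem of that paper gives

$$\mathrm{Reg}(T)\le2\sqrt{S\big(\Lambda^2+\bar P^2\bar g^2/\sigma^4\big)\,T\log(1+S)},$$

where $\sigma^2$ is the smallest noise variance. Bound (11) replaces the square root of $S\Lambda^2T$ by its cube root and removes the dependence on $\sigma^2$. We have not optimized our constants, and exponential learning can have the smaller guarantee for weak channels and short horizons.

The improvement requires a change of algorithm. To see this, take $S=1$ and no penalty. Let the gain be zero for the first $T/2$ frames, and let the utility be $\log(1+x)$ afterwards. Both step-size rules of [1] are $O(T^{-1/2})$ in the second half. Exponential learning then needs $\Omega(\sqrt T)$ frames to move from $x=1/2$ to $x=3/4$, and it loses a constant against $x=1$ in each of them.

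Nor does the rate follow from the amount of curvature alone. For fixed $S$ and $\Lambda$, and $\nu=\infty$, the environments that force regret $T^{1/3}$ in Theorem 2 have expected cumulative curvature of order $T^{1/3}$. General convex losses with so little curvature force regret of order $\sqrt T$ [8]. The difference comes from the monotonicity of the penalty.

For finite $\nu$, the utility of each channel is exp-concave with modulus $\min\{1,\nu^{-2}\}$, so $U$ is exp-concave with that modulus divided by $S$. Applying [5] directly gives $O(S^2\max\{1,\nu^2\}\log T)$. Theorems 1 and 2 show that the correct dependence on $S$ in this regime is linear, and that $\Phi_\nu$ remains of order $z$ until $T$ reaches about $S^2\nu^6/\Lambda^2$. Since one may always take $\Lambda\le\nu$, this horizon is at least $S^2\nu^4$. In the simulations of [1], $S=512$ and $\lambda I_s=100$, so a single threshold violation implies $\nu>100$. The transition then lies beyond $10^{13}$ frames.

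## V. Conclusions

With exact gradients, bounded own gains and a convex, non-decreasing, Lipschitz penalty, online interference mitigation admits regret $O(T^{1/3})$, at a per-frame cost comparable to water-filling. For the piecewise linear penalty and the parameter range of Theorem 2, we have determined the minimax regret up to a universal constant. Our results are theoretical and do not cover noisy or scalar feedback. We also leave open whether (12) can be attained from gradients alone when $\nu$ is unknown.

## Appendix

We omit the indices $s$ and $t$ when they are clear, and write $x'=x_s(t+1)$.

### A. Preliminary estimates

**Lemma 1.** *For every $\mathbf u\in\mathcal X$,*

$$U(\mathbf u;t)-U(\mathbf x(t);t)\le\sum_s\big[v(u-x)-\tfrac12qD(u,x)\big].\tag{A.1}$$

*Proof:* Let $\omega(\xi)=\xi-\log(1+\xi)$. On one channel, the difference of the rates is $\log(1+r^*(u-x))$. By convexity of the penalty, the difference of the utilities is therefore at most $v(u-x)-\omega(\xi)$, where $\xi=r^*(u-x)$. Put $\rho=r^*x\in[0,1)$ and $h=\sqrt{u/x}$, so that $\xi=\rho(h^2-1)$.

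If $h\ge1$, we use $\log(1+\xi)\le2(\sqrt{1+\xi}-1)$ and $\sqrt{1-\rho+\rho h^2}\ge1-\rho+\rho h$ to get

$$\omega(\xi)\ge(\sqrt{1+\xi}-1)^2\ge\rho^2(h-1)^2.$$

If $h<1$, then $-1<\xi\le0$ and $\omega(\xi)\ge\xi^2/2\ge\rho^2(h-1)^2/2$. In both cases, it remains to note that $\rho^2(h-1)^2=(r^*)^2x^{3/2}D(u,x)\ge qD(u,x)$. ∎

Next, define the one-step error

$$e=v(x'-x)-2D_0(x',x)-bD(x',x).$$

**Lemma 2.** *If $v\ge0$, then $e\le\min\{1/2,\,2q/b\}$. If $v<0$, then $e\le m$. In both cases,*

$$[x'-x]_+\le\frac{4\sqrt q\,x^{3/4}}b+\frac\gamma{2b}.\tag{A.2}$$

*Proof:* The function $F(\xi)=2/\xi+b/\sqrt\xi$ is convex and decreases from $\infty$ to $0$. Since $[v]_+<1/x$, there is a unique $\hat x\ge x$ with $F(\hat x)=F(x)-[v]_+$. From $2/x-2/\hat x\le[v]_+<1/x$ we obtain $\hat x\le2x$. Hence

$$[v]_+\ge\frac{b(\hat x-x)}{\sqrt{x\hat x}\,(\sqrt x+\sqrt{\hat x})}\ge\frac{b(\hat x-x)}{4x^{3/2}},$$

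and (7) gives

$$\hat x-x\le4rx^{3/2}/b=4\sqrt q\,x^{3/4}/b.\tag{A.3}$$

Suppose $v\ge0$. As a function of $x'$, the error $e$ vanishes at $x$ and has derivative $v-F(x)+F(x')$. This derivative is convex and decreasing, equals $v$ at $x$, and vanishes at $\hat x$. Thus $e\le v(\hat x-x)/2$. This is at most $1/2$ because $\hat x\le 2x$, and at most $2q/b$ by (A.3).

Suppose $v=-c<0$. If $x'\ge x$, then $e\le0=m$. Otherwise $e\le c(x-x')$. With $d=\sqrt x-\sqrt{x'}$, we also have

$$e\le2c\sqrt x\,d-bd^2/\sqrt x\le c^2x^{3/2}/b,$$

so $e\le m$.

Finally, (9) reads $F(x')+\gamma(1/\sqrt{x'}-1)=F(x)-v+\mu$, and the right-hand side is at least $F(\hat x)$. If $x'>\hat x$, it follows that

$$\frac{b(x'-\hat x)}{2(x')^{3/2}}\le F(\hat x)-F(x')\le\gamma\Big(\frac1{\sqrt{x'}}-1\Big).$$

Therefore $x'-\hat x\le2\gamma x'(1-\sqrt{x'})/b\le\gamma/(2b)$. Together with (A.3), this proves (A.2). ∎

### B. The upper bounds

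Fix $T$ and a maximizer $\mathbf x^*$ in (5). Put $n=2(1+L)T$ and $\mathbf u=(1-1/n)\mathbf x^*+\mathbf 1/n\in\mathcal X$, and define

$$M=\sum_{t\le T}\sum_sm,\qquad\Gamma=\sum_{t\le T}\sum_sqD(u,x).$$

By (CL), we have $S\sum_{t\le T}\gamma(t)\le M$.

**Lemma 3.** $\mathrm{Reg}(T)\le18S\log(2T)+10\Lambda+3M-\Gamma/4$.

*Proof:* For $\mathbf h\in\mathcal X$ with positive components, let

$$W_t(\mathbf h)=\sum_s\big[2D_0(h_s,x_s(t))+B_s(t-1)D(h_s,x_s(t))\big].$$

The objective $G$ maximized in (CL) is an affine function plus $\sum_s[2\log\xi_s+2B_s(t)\sqrt{\xi_s}]$. First-order optimality therefore gives $G(\mathbf h)+W_{t+1}(\mathbf h)\le G(\mathbf x(t+1))$. Rearranging and dropping the term $-\gamma\sum_sD(x',1)\le0$, we obtain

$$\sum_s\big[v(h-x)-\tfrac14qD(h,x)\big]\le W_t(\mathbf h)-W_{t+1}(\mathbf h)+\gamma\sum_sD(h,1)+\sum_se.\tag{A.4}$$

We first apply (A.4) with $\mathbf h=\mathbf 1$, to show that the powers do not become too small. Since $rx\le1$ and $0\le r-v\le L$,

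$$qD(1,x)\le r^2x(1+x)\le r+1,\qquad -v(1-x)\le-r+1+L.$$

Lemma 2 gives $e\le1/2+Lx$. Summing over $s$ yields $W_{t+1}(\mathbf 1)-W_t(\mathbf 1)\le2S(1+L)$. Also $W_1(\mathbf 1)=0$ and $W_t(\mathbf 1)\ge\sum_s(x^{-1/2}-2)$. Hence, for $t\le T$,

$$\sum_sq\le\sum_sx^{-1/2}\le2S(1+L)t\le Sn.$$

Let $Q_s(t)=\sum_{\tau\le t}q_s(\tau)$. Since $b_s(t)\ge1+Q_s(t)/4$, comparison with an integral and Jensen's inequality give

$$\sum_{t\le T}\sum_s\frac{2q}b\le8\sum_s\log\Big(1+\frac{Q_s(T)}4\Big)\le8S\log\Big(1+\frac{nT}4\Big)\le8S\log(nT).$$

By Lemma 2, it follows that $\sum_{t,s}e\le8S\log(nT)+M$.

We now take $\mathbf h=\mathbf u$. Replacing $\mathbf x^*$ by $\mathbf u$ lowers each rate by at most $-\log(1-1/n)\le2/n$ and raises each penalty by at most $L/n$. The total loss over all frames and channels is at most $S$. Moreover,

$$\sum_sD_0(u,1)\le S\log n,\qquad\sum_sD(u,1)\le\sum_s(u+1)\le2S.$$

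Summing (A.1) and (A.4) over $t$ gives

$$\mathrm{Reg}(T)\le S+(2S\log n+2S)+2M+\big(8S\log(nT)+M\big)-\Gamma/4.$$

The claim follows from $3+10\log n+8\log T\le18\log(2T)+10L$. ∎

It remains to show that the unused curvature $\Gamma$ pays for most of $M$.

**Lemma 4.** *We have*

$$3M-\Gamma/4\le20\Lambda+48Sz.\tag{A.5}$$

*If* (8) *holds, we also have*

$$3M-\Gamma/4\le48\Lambda+172S\nu^2+48S\Phi_\nu.\tag{A.6}$$

*Proof:* Fix a level $\theta\ge2L$. Call a frame $t\le T$ *early* if $1+\sum_{\tau<t}\gamma(\tau)<\theta$, and *late* otherwise. The early frames form an initial segment. By the definition of $\gamma$, all but the last two of them contribute at most $S\theta$ to $M$ in total. Any single frame contributes at most $L\sum_sx_s\le SL$. Thus

$$\sum_{t\text{ early}}\sum_sm\le S(\theta+2L).\tag{A.7}$$

In late frames, $b\ge B(t-1)\ge\theta\ge 2L$, so

$$L\sum_{t\text{ late}}\sum_s\frac\gamma{2b}\le\frac M4.\tag{A.8}$$

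Since $q=4(b-B(t-1))$ and $b\le B(t)$, we also have

$$\frac qb\le4\min\Big\{1,\log\frac{B(t)}{B(t-1)}\Big\},\qquad\frac q{b^2}\le\frac4{B(t-1)}-\frac4{B(t)}.\tag{A.9}$$

*Proof of* (A.5). In this part, sums run over all late frames and all channels. The total downward movement exceeds the total upward movement by at most the power in use at the first late frame, which is at most $S$. By (A.2) and (A.8),

$$\sum m\le L\sum[x-x']_+\le SL+L\sum[x'-x]_+\le SL+\frac M4+4L\sum\frac{\sqrt q\,x^{3/4}}b.$$

The inequality $\sqrt x\le\sqrt u+x^{1/4}\sqrt{D(u,x)}$ gives

$$\sqrt q\,x^{3/4}\le\sqrt{qD(u,x)\,x}+\sqrt{qu}\,x^{1/4}.$$

For the first term, the arithmetic–geometric mean inequality yields

$$\sum\frac{4L}b\sqrt{qD(u,x)\,x}\le\sum\Big[\frac{qD(u,x)}{16}+\frac{64L^2x}{\theta^2}\Big]\le\frac\Gamma{16}+\frac{64SL^2T}{\theta^2}.$$

For the second, we use the Cauchy–Schwarz inequality, (A.9), $\sum_su_s\le S$ and $\sum_s\sqrt{x_s}\le S$:

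$$4L\sum\frac{\sqrt{qu}\,x^{1/4}}b\le4L\Big(\sum\frac{uq}{b^2}\Big)^{1/2}\Big(\sum\sqrt x\Big)^{1/2}\le8SL\sqrt{T/\theta}.$$

Adding (A.7), we find

$$\frac34M-\frac\Gamma{16}\le S\Big(\theta+3L+\frac{64z^3}{\theta^2}+8\sqrt{z^3/\theta}\Big).$$

For $\theta=2L+4z$, the right-hand side is at most $S(5L+12z)$. This proves (A.5).

*Proof of* (A.6). By (8), $m\le\nu^2q/b$. Choose

$$\theta=2L+32\nu^2,\qquad\theta'=\theta+32z^3/\nu^4,\qquad\bar u_s=4\max\{u_s,1\}.$$

Then $\sum_s\bar u_s\le8S$, and hence $\sum_s\bar u_s^{3/4}\le8^{3/4}S$. On each channel, every late frame belongs to at least one of the following three groups.

*a) Frames with $x>\bar u$.* Here $D(u,x)\ge\sqrt x/4\ge1/2$, so $m\le q/32\le qD(u,x)/16$. Over all channels, these frames contribute at most $\Gamma/16$.

*b) Frames with $B(t-1)<\theta'$.* These are consecutive. Apply the logarithmic bound in (A.9) to all but the last one, and $q/b\le4$ to the last. Since $\theta'/\theta\le(1+z/\nu^2)^3$, their contribution on one channel is at most

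$$4\nu^2\big(1+\log(\theta'/\theta)\big)\le4\nu^2+12\Phi_\nu.$$

*c) Frames with $B(t-1)\ge\theta'$ and $x\le\bar u$.* Let $\mathcal T$ be the final segment of late frames on which $B(t-1)\ge\theta'$, and let $\tilde x=\min\{x,\bar u\}$ and $\tilde x'=\min\{x',\bar u\}$. In the frames of this group, $m\le L[\tilde x-\tilde x']_+$. Their contribution is therefore at most

$$L\sum_{t\in\mathcal T}[\tilde x-\tilde x']_+\le L\bar u+L\sum_{t\in\mathcal T}[\tilde x'-\tilde x]_+.$$

The truncated power can rise only when $x<\bar u$, so (A.2) gives $[\tilde x'-\tilde x]_+\le4\bar u^{3/4}\sqrt q/b+\gamma/(2b)$. By the Cauchy–Schwarz inequality and (A.9), $\sum_{t\in\mathcal T}\sqrt q/b\le2\sqrt{T/\theta'}$. We sum over the channels and use (A.8) and $L\sqrt{T/\theta'}\le\nu^2/\sqrt{32}$. The total for this group is at most

$$8SL+8^{7/4}SL\sqrt{T/\theta'}+\frac M4\le8SL+7S\nu^2+\frac M4.$$

Adding the three groups and (A.7) gives

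$$\frac34M-\frac\Gamma{16}\le S\big(12L+43\nu^2+12\Phi_\nu\big),$$

which is (A.6). ∎

*Proof of Theorem 1:* Lemma 3 and (A.5) give (11). For (12), suppose first that $z\le5\nu^2$. By concavity of the logarithm, $z\le(5/\log6)\Phi_\nu\le3\Phi_\nu$, so (12) follows from (11). If $z>5\nu^2$, then $172\nu^2\le(172/\log6)\Phi_\nu\le96\Phi_\nu$, and (12) follows from Lemma 3 and (A.6). ∎

### C. The lower bound

We follow the classical approach of drawing the environment from a prior (see, e.g., [17]). We need the following case of the van Trees inequality [18].

*Let $u$ have density $\varphi(u)=30u^2(1-u)^2$ on $[0,1]$, for which $\int_0^1(\varphi')^2/\varphi=40$. Given $u$, let $N$ independent bits equal $1$ with probability $\pi(u)$, where $\pi:[0,1]\to(0,1)$ is smooth and $(\pi')^2/(\pi(1-\pi))\le J$. Then every estimator $\hat u$ based on these bits and on independent randomness satisfies $\mathbb E(\hat u-u)^2\ge1/(NJ+40)$.*

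In both constructions below, the channels are divided into independent blocks. Each block has its own hidden parameter $u$ and draws one bit per frame. Given the hidden parameters, the bits of frame $t$ are independent of $\mathbf x(t)$. The expected regret against a comparator that depends only on those parameters can thus be computed from the mean utilities.

Suppose that $f_u$ is concave on $[0,\infty)$, that $f_u'(u)=0$, and that $-f_u''\ge H$ on $[0,1]$. Then $f_u(u)-f_u(x)\ge\frac H2(\min\{x,1\}-u)^2$ for all $x\ge0$. For a channel $s$ of the block, $\min\{x_s(t),1\}$ is an estimator based on $t-1$ of its bits and on independent data. Consequently,

$$\sum_{t=1}^T\mathbb E\big[f_u(u)-f_u(x_s(t))\big]\ge\sum_{t=1}^T\frac{H/2}{(t-1)J+40}\ge\frac H{2J}\log\Big(1+\frac{TJ}{40}\Big).\tag{A.10}$$

Note also that, for any $a\ge0$, the channel utility $\log(1+ax)$ can be realized within $\mathcal E(\Lambda,\nu)$. Take $w=0$ and $g=aS\sigma^2/\bar P$, with $\sigma^2$ small enough that (3) holds and $\bar Pg<I_s$.

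*Proof of Theorem 2:* We may assume that $\nu$ is finite. Indeed, $\mathcal E(\Lambda,\nu)\subset\mathcal E(\Lambda,\infty)$, and $\Phi_\nu\ge\Phi_\infty/2$ for all large $\nu$.

*The logarithmic term.* Group the channels in pairs and let $\pi(u)=(1+u)/4$. If the bit of a pair is $1$, its first channel has utility $\log(1+x)$ and its second has utility $0$. If the bit is $0$, the roles are exchanged. The comparator assigns $(u,2-u)$ to the pair. If $S$ is odd, the remaining channel always has utility $\log(1+x/3)$, and the comparator assigns it power $1$.

This comparator uses the whole budget, and every mean channel utility has slope $1/4$ there. Subtracting $x/4$ from each mean utility therefore cannot increase the gap between the comparator and a feasible point, and it makes the gap of each channel nonnegative. On the first channel of each pair, (A.10) applies with $H=1/16$ and $J=1/3$. Since $\lfloor S/2\rfloor\ge S/3$,

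$$\mathbb E\,\mathrm{Reg}(T)\ge\frac S{32}\log\Big(1+\frac T{120}\Big)\ge\frac{S\log(2T)}{7680}.\tag{A.11}$$

If $z<2$, then $\Phi_\nu<2$. If $\nu<4$, then $L<1$, so $z\le T$ and $\Phi_\nu\le16\log(2T)$. In either case, (A.11) already has the order claimed in (13).

*The penalty term.* Assume now that $z\ge2$ and $\nu\ge4$, and set

$$\eta=\min\{z,\nu^2/8\},\qquad a=L/\eta,\qquad\beta=2L/\nu.$$

We have $z\ge L$ because $T\ge L$, and $\nu^2/8\ge\nu/2>L$. Thus $\eta\ge\max\{2,L\}$, and

$$a\le\min\{1,L/2\},\qquad\beta\le L/2,\qquad\beta^2\le aL/2.$$

Each channel is now its own block. If its bit is $0$, it has utility $\log(1+ax)$. If its bit is $1$, it is congested: we take $g=\Lambda/(\lambda\bar P)$, $w\ge I_s$ and $\lambda(\sigma^2+w)=\nu/2$. The assumption on $\nu$ makes this choice possible and ensures (3). Up to an additive constant, the utility of a congested channel is $\log(1+\beta x)-Lx$.

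Define

$$A(u)=\frac a{1+au},\qquad Z(u)=L-\frac\beta{1+\beta u},\qquad\pi(u)=\frac{A(u)}{A(u)+Z(u)}.$$

Since $A\le a\le L/2\le Z$, we have $\pi\le\min\{1/2,2/\eta\}$. The mean utility is

$$f_u(x)=(1-\pi(u))\log(1+ax)+\pi(u)\big(\log(1+\beta x)-Lx\big).$$

It satisfies $f_u'(u)=(1-\pi)A-\pi Z=0$, and $-f_u''\ge a^2/8$ on $[0,1]$. The Fisher information of one bit is

$$\pi(1-\pi)\Big(\frac d{du}\log\frac AZ\Big)^2\le\frac2\eta\Big(a+\frac{2\beta^2}L\Big)^2\le\frac{8a^2}\eta.$$

The vector of hidden parameters lies in $[0,1]^S\subset\mathcal X$, so it is a feasible comparator. We apply (A.10) with $H=a^2/8$ and $J=8a^2/\eta$, and use $z\ge\eta$:

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{S\eta}{128}\log\Big(1+\frac{z^3}{5\eta^3}\Big)\ge\frac{S\eta}{640}\log\Big(1+\frac z\eta\Big)\ge\frac{S\Phi_\nu}{5120}.\tag{A.12}$$

The last step is immediate if $\eta=\nu^2/8$, and follows from $\Phi_\nu\le z$ if $\eta=z$.

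Taking the better of (A.11) and (A.12) gives (13) on average over a random environment, and hence for at least one fixed environment.

*The minimax order.* The matching upper bound is Theorem 1, with (F1) if $\nu=\infty$ and with (F2) or (F3) otherwise. We need only absorb its term in $\Lambda=SL$. We have $L\le z$, $L\le\nu\le\max\{1,\nu^2\}$ and $\Phi_\nu\ge\min\{z,\nu^2\}\log2$. Therefore $\Lambda\le S(1+\Phi_\nu/\log2)$, as required. ∎
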